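# Inapproximability Results in Overlapping Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Barthélemy and Brucker (2001) proved that finding a closest quasi-ultrametric (equivalently, an indexed quasi-hierarchy) is NP-hard for the $L_p$ norms with $p<\infty$. We prove that, on $n$ objects and for every $1\le p\le\infty$, it is NP-hard even to come within a factor $n^{1/2+3/(2p)-\varepsilon}$ of the optimum. We also give a polynomial algorithm with ratio $13\,n^{1+1/p}$. For the $L_1$ norm the best possible exponent is therefore exactly 2, unless P = NP. For the $(k+2)$-point inequality with $k\ge3$, no ratio $2^{n^c}$ is achievable in any $L_p$ norm unless P = NP. The lower bounds hold for integer or real values and for proper or nonproper fits. For these models they settle the $L_\infty$ case and the nonproper case, both left open by Barthélemy and Brucker.

**Keywords:** Approximation ratio; Complexity; Quasi-ultrametrics; Weak hierarchies; $k$-weak hierarchies.

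## 1. Introduction

A clustering method can be viewed as replacing a dissimilarity $d$ on $n$ objects by a nearby dissimilarity of a prescribed type. When the nearest one is NP-hard to find, one asks for a fit whose error is within a guaranteed ratio of the optimum. Earlier work on this question falls under three models.

*Fitting a hierarchy.* The $L_1$ problem is NP-hard (Křivánek and Morávek 1986), but good guarantees are available:

- an exact polynomial algorithm for $L_\infty$ (Farach, Kannan, and Warnow 1995);
- ratio $O((\log n\log\log n)^{1/p})$ for $L_p$ (Ailon and Charikar 2011);
- a constant ratio for $L_1$ (Cohen-Addad et al. 2021).

*Fitting a pyramid.* The problem for strongly Robinson dissimilarities is NP-hard for $p<\infty$ (Barthélemy and Brucker 2001, Theorem 2). For Robinson dissimilarities the $L_\infty$ problem is NP-hard (Chepoi, Fichet, and Seston 2009) and admits a constant ratio (Chepoi and Seston 2011).

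*Fitting a weak hierarchy.* Barthélemy and Brucker (2001, Theorems 3 and 5) proved NP-hardness for quasi-ultrametrics and for the $(k+2)$-point inequality. They assume that $p<\infty$ and that the fit is proper and integer-valued, and their Section 4.5 leaves open $p=\infty$ and nonproper fits. Their proofs reduce from the problem of editing a graph so that no induced subgraph is $K_{k+2}$ minus an edge. The closest later results known to us also concern graphs:

- for $k=2$, this editing problem remains NP-complete on $K_4$-free graphs (Sandeep and Sivadasan 2015);
- for $k\ge3$, its deletion version is hard to approximate within $2^{\log^{1-\varepsilon}n}$ (Bliznets et al. 2016);
- the sandwich problem for hereditary clique-Helly graphs, a one-threshold analogue of the fitting problem, is NP-complete (Dourado et al. 2008).

Do weak hierarchies admit guarantees comparable to those for hierarchies? We show that they do not, unless P = NP. Table 1 lists the results. Its ratios refer to the norm itself, and must be raised to the power $p$ if the objective is the sum of $p$-th powers. Pyramids are not treated here.

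Table 1. Results of this paper ($\varepsilon>0$ and $c\ge1$ are arbitrary constants)

| Model | Norm | NP-hard within | Achieved in polynomial time |
|---|---|---|---|
| quasi-ultrametric | $L_1$ | $n^{2-\varepsilon}$ | $13n^2$ |
| quasi-ultrametric | $L_p$ | $n^{1/2+3/(2p)-\varepsilon}$ | $13n^{1+1/p}$ |
| quasi-ultrametric | $L_\infty$ | $n^{1/2-\varepsilon}$ | $13n$ |
| $(k+2)$-point inequality, $k\ge3$ | every $L_p$ | $2^{n^c}$ | |

Section 2 presents the models. Section 3 proves the lower and upper bounds for quasi-ultrametrics. Section 4 treats $k\ge3$ and states what remains open.

## 2. Clustering Models

Throughout, $X$ is a set of $n\ge3$ points. We pass between families of clusters, dissimilarities, and threshold graphs.

### 2.1 Class Models

A *triangle* in a family of subsets of $X$ consists of three members $C_1,C_2,C_3$ and three points $x_1,x_2,x_3$ such that $x_i\in C_j$ if and only if $i\ne j$. A *weak hierarchy* is a family without triangles (Bandelt and Dress 1989).

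For a family containing $X$, the *hull* $\langle A\rangle$ is the intersection of the members that contain $A$. The family is a weak hierarchy exactly when, among any three points, one lies in the hull of the other two. In that case every triple has the same hull as one of its pairs.

### 2.2 Distance Models

A *dissimilarity* is a symmetric function $d:X\times X\to[0,\infty)$ that vanishes on the diagonal. It is *proper* if it vanishes nowhere else. We write $\operatorname{diam}_d A$ for the largest value of $d$ on $A$. Norms are taken over unordered pairs of distinct points.

For $k\ge2$, the *$(k+2)$-point inequality* (Bertrand and Janowitz 1999) requires, for all $A\subseteq X$ with $|A|=k$ and all $u,v\in X$:

$$\max_{x\in A}d(u,x)\le\operatorname{diam}_dA\quad\Longrightarrow\quad d(u,v)\le\operatorname{diam}_d(A\cup\{v\}).\tag{$P_k$}$$

In a violation of $(P_k)$, the points $u,v$ are distinct and outside $A$, and $uv$ is the unique longest pair of $A\cup\{u,v\}$.

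A *quasi-ultrametric* is a proper dissimilarity satisfying $(P_2)$. Quasi-ultrametrics are in bijection with indexed quasi-hierarchies (Diatta and Fichet 1994). We need only the following form of one direction of this bijection.

**Lemma 1.** *Consider a weak hierarchy containing $X$. Let $F$ be a positive function on the hulls of pairs that is strictly increasing for inclusion. Then $\delta(x,y)=F(\langle x,y\rangle)$, for $x\ne y$, defines a quasi-ultrametric.*

*Proof:* Let $x,y,z,t$ be distinct, with $\delta(z,x),\delta(z,y)\le\delta(x,y)$. Some pair of $\{x,y,z\}$ has hull $\langle x,y,z\rangle$. This hull contains $\langle x,y\rangle$ and has no larger $F$-value, so it equals $\langle x,y\rangle$. Hence $\langle z,t\rangle\subseteq\langle x,y,t\rangle$. The latter set is the hull of a pair of $\{x,y,t\}$, which gives $\delta(z,t)\le\operatorname{diam}_\delta\{x,y,t\}$. □

### 2.3 Graph Models and the Defect

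The graph $G_\theta(d)$ joins the pairs with $d(x,y)\le\theta$. A *cluster of $d$* is a maximal clique of one of these graphs. For distinct $x,y,z$, the *excess* of $z$ in the triple $\{x,y,z\}$ is

$$\max_{t\in X}\big(d(z,t)-\operatorname{diam}_d\{x,y,t\}\big).$$

The *defect* $\gamma(d)$ is the least $\gamma\ge0$ such that every triple has a point of excess at most $\gamma$. It is continuous in $d$ and computable in polynomial time. We call $d$ *weak* if $\gamma(d)=0$.

**Lemma 2.**

(i) *A dissimilarity satisfying $(P_2)$ is weak.*

(ii) *The clusters of a weak dissimilarity form a weak hierarchy.*

(iii) *If $\psi$ is nondecreasing and 1-Lipschitz, with $\psi(0)=0$, then $\gamma(\psi\circ d)\le\gamma(d)$.*

*Proof:* For (i), the point opposite a longest pair of a triple has excess at most 0.

For (ii), suppose that a maximal clique of $G_\theta(d)$ contains $x,y$ but not $z$. It then contains a point $t$ with $d(z,t)>\theta\ge\operatorname{diam}_d\{x,y,t\}$. All three points of a triangle would therefore have positive excess.

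For (iii), $\psi$ commutes with taking diameters, and $\psi(a)-\psi(b)\le\max\{a-b,0\}$. □

**Lemma 3.** *Given $d$ and $\eta>0$, one can construct in polynomial time a quasi-ultrametric $\delta$ with $\|d-\delta\|_\infty\le n(\gamma(d)+\eta)$. It is integer-valued if $d$ and $\eta$ are. For $\eta=0$ the construction gives a weak dissimilarity with the same bound.*

*Proof:* In each triple select one point of excess at most $\gamma(d)$. Consider the sets that contain the selected point of a triple whenever they contain its other two points. They form a weak hierarchy containing $X$.

The hull $\langle x,y\rangle$ is obtained from $\{x,y\}$ by adding selected points one at a time. Each addition raises the diameter by at most $\gamma(d)$, so
$$d(x,y)\le\operatorname{diam}_d\langle x,y\rangle\le d(x,y)+n\gamma(d).$$
Apply Lemma 1 with $F(C)=\operatorname{diam}_dC+\eta|C|$. The case $\eta=0$ follows by continuity of $\gamma$. □

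## 3. The Approximability of the Best Fit by a Quasi-ultrametric

### 3.1 Preliminary Remark

The cone of real quasi-ultrametrics is not closed (Diatta 1998). By Lemmas 2 and 3, its closure is the set of weak dissimilarities. There are thus two natural optima:

$$\mathrm{OPT}_p(d)=\min\{\|d-\delta\|_p:\ \delta\text{ is an integer-valued quasi-ultrametric}\},$$
$$\mathrm{opt}_p(d)=\min\{\|d-\delta\|_p:\ \delta\text{ is weak}\}.$$

The first is the one studied by Barthélemy and Brucker. The second is the infimum over real quasi-ultrametrics. Allowing real values, nonproper fits, or both, gives a value between the two.

### 3.2 Problems and Main Results

The following gap problem covers all these versions at once. Its NP-hardness excludes a polynomial algorithm with ratio $\rho(n)$ for each of them, unless P = NP.

NAME: $[\mathrm{GapQU}]_p(\rho)$.

INSTANCE: A set $X$, an integer-valued dissimilarity $d$ on $X$, and an integer $q\ge1$, such that either $\mathrm{OPT}_p(d)\le q$ or $\mathrm{opt}_p(d)>\rho(n)\,q$.

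QUESTION: Is $\mathrm{OPT}_p(d)\le q$?

**Theorem 1.** *For every $1\le p\le\infty$ and $\varepsilon>0$, the problem $[\mathrm{GapQU}]_p(n^{1/2+3/(2p)-\varepsilon})$ is NP-hard, even for proper dissimilarities with values at most $2n^6$.*

**Theorem 2.** *Given an integer-valued dissimilarity $d$, one can compute in polynomial time an integer-valued quasi-ultrametric $\delta$ and a weak dissimilarity $\delta'$ such that, for all $1\le p\le\infty$ simultaneously,*
$$\|d-\delta\|_p\le13\,n^{1+1/p}\,\mathrm{OPT}_p(d),\qquad\|d-\delta'\|_p\le12\,n^{1+1/p}\,\mathrm{opt}_p(d).$$

**Corollary 1.** *The best $L_1$ fit by a quasi-ultrametric can be approximated in polynomial time within $O(n^2)$. Unless P = NP, it cannot be approximated within $n^{2-\varepsilon}$ for any $\varepsilon>0$.*

### 3.3 The Lower Bound

We reduce from 3-SAT with three distinct variables in each clause (Garey and Johnson 1979). Fix an integer $K\ge2$. The dissimilarity will have $K$ successive stages. A satisfying assignment will repair each stage by changing a few values by 1. Without such an assignment, the stages will collapse and force an error of order $K$ on about $K^4$ pairs.

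*Sites and lines.* Let $\Gamma$ be the variable–clause incidence graph of a formula $\varphi$, with vertices numbered $0,\dots,m-1$. Choose a prime $r$ with $m<r\le2m$.

A *site* is a pair $(v,u)$, where $v$ is a vertex of $\Gamma$ and $u\in\mathbb Z_r$. It is a variable site or a clause site according to $v$. Two sites $(v,u)$ and $(v',u')$ form a *link* if $vv'$ is an edge of $\Gamma$. A link corresponds to an occurrence of a literal, and is positive or negative accordingly. The graph of links is bipartite.

A *line* is a set of sites $\{(v,\alpha+\alpha'v):0\le v<m\}$, with $\alpha,\alpha'\in\mathbb Z_r$. The sites and links on a line form a copy of $\Gamma$, and each link lies on exactly one line. There are $r^2$ lines but only $mr<r^2$ sites.

*Points and ties.* Each link $ab$ receives its own set of points
$$U_{ab}=\{z_i^{ab},\ z_j^{ba},\ y_{ij}^{ab}:\ 1\le i,j\le K\},\qquad\text{where } y^{ab}_{ij}=y^{ba}_{ji}.$$
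Each site $a$ receives its own points $c,h_1,\dots,h_{K+1}$. We omit the site from the notation when it is clear. The following sets are the *ties* of $a$.

(T1) $\{c,h_1\}$ and $\{c,h_{K+1}\}$.

(T2) $\{c,h_1,z_j^{ba}\}$ and $\{c,h_i,y_{ij}^{ab}\}$, for every link $ab$ and all $i,j\le K$.

(T3) For every $i\le K$ and every line $\ell$ through $a$:

- If $a$ is a variable site, take one tie $\{z_i^{ab},z_i^{ab'},o\}$ for each positive link $ab$ and each negative link $ab'$ on $\ell$. The point $o$ is new for each tie.
- If $a$ is a clause site, with links $ab,ab',ab''$ on $\ell$, take the ties $\{z_i^{ab},z_i^{ab'},g\}$ and $\{g,z_i^{ab''},o\}$, with new points $g$ and $o$.

The points $o$ are the *outputs* of $(a,i,\ell)$.

(T4) $\{o,o',h_{i+1}\}$, whenever $o$ and $o'$ are outputs of $(a,i,\ell)$ and $(a,i,\ell')$ with $\ell\ne\ell'$.

Each tie receives further new points, its *buffers*. The two ties in (T1) receive $K^2$ buffers each, forming sets $T_a^-$ and $T_a^+$ respectively. Every other tie receives two buffers.

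Let $X_a$ consist of all points created for $a$, buffers included, together with all the sets $U_{ab}$. Then $X_a\cap X_b$ equals $U_{ab}$ if $ab$ is a link, and is empty for other distinct sites. A tie has at most one point in each $U_{ab}$.

*Rigid sets.* There are two kinds of *rigid sets*:

- the *rigid pairs* $\{\beta,u\}$, where $\beta$ is a buffer of a tie and $u$ belongs to that tie;
- the *corners*
$$D^{ab}_{ij}=\{z^{ab}_{i'},\ z^{ba}_{j'},\ y^{ab}_{i'j'}:\ i'\le i,\ j'\le j\}\setminus\{y^{ab}_{ij}\}.$$

Each rigid set $R$ receives a new point $w_R$, its *witness*. This completes the ground set $X$.

There are $O(m^2)$ sites and $O(m^3)$ links. For each $a$ and $i$ there are $O(m^3)$ ties (T3) and $O(m^6)$ ties (T4). Hence $K^2\le n=O(m^8K^2)$.

The rigid pairs will force a cluster containing two neighbors of a point to contain that point. Encoding gates with this two-neighbor rule is familiar from target set selection (Chen 2009).

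*The dissimilarity.* Fix a site $a$. For $S\subseteq X_a$, let $\widehat S$ be $S$ together with the buffers of those ties of $a$ that are contained in $S$.

For $i\le K$ and $\ell$ through $a$, let $L_{i,\ell}$ consist of the points $z_i^{ab}$ with $ab$ on $\ell$, and the points $g,o$ created for $(a,i,\ell)$. These sets are pairwise disjoint. For $i\le K+1$, let $B_i$ consist of:

- the points $c,h_1,\dots,h_i$;
- all points $z^{ba}_j$, and all points $y^{ab}_{i'j}$ with $i'\le i$, over all links $ab$;
- all sets $L_{i',\ell}$ with $i'<i$.

Thus $\widehat B_{K+1}=X_a$. Let $\mathcal H$ be the following labeled family, where $M=K^5$.

| Member | Label |
|---|---|
| $\widehat B_i\cup\widehat L_{i,\ell}$, for each site $a$, $i\le K$, and $\ell$ through $a$ | $i$ |
| $X_a$, for each site $a$ | $K+1$ |
| $R\cup\{w_R\}$, for each rigid set $R$ | $M$ |
| $X$ | $2M$ |

For $x\ne y$, let $d_0(x,y)$ be the least label of a member containing $x$ and $y$.

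**Lemma 4.** *If $\varphi$ is unsatisfiable, then $\mathrm{opt}_p(d_0)\ge K^{1+4/p}/8$.*

*Proof:* Let $\delta$ be weak. We may assume $\|d_0-\delta\|_\infty<M/2$, since otherwise the bound holds. Then $G_{3M/2}(\delta)=G_M(d_0)$. In this graph $R\cup\{w_R\}$ is a clique containing all neighbors of $w_R$, so it is a cluster of $\delta$.

By Lemma 2, the clusters of $\delta$ have no triangle. Hence, if $\{u,v\}$ and $\{u',v\}$ are distinct rigid pairs, every cluster containing $u$ and $u'$ contains $v$. This gives the following rule.

$(*)$ A cluster containing two points of a tie, or two of its buffers, contains the whole tie and all its buffers.

We claim that, for some site $a$, every cluster containing two points of $T_a^-$ contains $T_a^+$. Suppose not, and choose for each site $a$ a cluster $A_a$ for which this fails. By $(*)$, the set $A_a$ contains $c$ and $h_1$ but not $h_{K+1}$. Choose $i_a\le K$ such that $h_{i_a}\in A_a$ and $h_{i_a+1}\notin A_a$. Say that $a$ *takes* the link $ab$ if $z^{ab}_{i_a}\in A_a$.

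Every link $ab$ is taken by at least one of its ends. To see this, put $i=i_a$ and $j=i_b$. By (T2) and $(*)$,
$$y^{ab}_{ij},\,z^{ba}_j\in A_a\qquad\text{and}\qquad y^{ab}_{ij},\,z^{ab}_i\in A_b.$$
The cluster formed by $D^{ab}_{ij}$ and its witness contains $z_i^{ab}$ and $z_j^{ba}$, but not $y^{ab}_{ij}$. If neither end took the link, these three clusters would form a triangle.

Next, each line $\ell$ has a site $a$ such that $A_a$ contains an output of $(a,i_a,\ell)$. Otherwise, by (T3) and $(*)$, no variable site takes links of both signs on $\ell$, and no clause site takes all three of its links on $\ell$. Set a variable true exactly when its site on $\ell$ takes a positive link on $\ell$. Every clause has a link on $\ell$ taken by the variable end, and the corresponding literal is true. This would satisfy $\varphi$.

There are more lines than sites, so two lines yield the same site $a$. Now (T4) and $(*)$ give $h_{i_a+1}\in A_a$. This contradiction proves the claim.

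Let $a$ be given by the claim. Any pair $e$ in $T_a^-$ lies in a maximal clique of $G_{\delta(e)}(\delta)$, and this clique contains $T_a^+$. Hence $\delta(e')\le\delta(e)$ for every pair $e'$ in $T_a^+$. However, $d_0(e)=1$ and $d_0(e')=K+1$. The error is therefore at least $K/2$ on all pairs of $T_a^-$ or on all pairs of $T_a^+$. Each of these sets has $\binom{K^2}{2}\ge K^4/4$ pairs, and the bound follows. □

Now let $\sigma$ be an assignment satisfying $\varphi$. A link is *held* by its variable site if its literal is true, and by its clause site otherwise. For a site $a$ and $i\le K$, let $P_i$ consist of:

- the points $z_i^{ab}$ such that $a$ holds $ab$;
- the point $g$ of each clause tie $\{z_i^{ab},z_i^{ab'},g\}$ such that $a$ holds both $ab$ and $ab'$.

In particular, $P_i$ contains no output. Form $\mathcal H^\sigma$ from $\mathcal H$ by replacing each $\widehat B_i\cup\widehat L_{i,\ell}$ with
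$$S_{i,\ell}=\widehat B_i\cup\widehat P_i\cup\widehat L_{i,\ell},$$
keeping the label $i$. Note that
$$\widehat B_i\ \subseteq\ S_{i,\ell}\ \subseteq\ \widehat B_i\cup\bigcup_{\ell'}\widehat L_{i,\ell'}\ \subseteq\ \widehat B_{i+1}.\tag{1}$$

**Lemma 5.** *The family $\mathcal H^\sigma$ is a weak hierarchy.*

*Proof:* A triangle cannot use the set $X$. It cannot use a witness either, since a witness belongs to only one other member. We therefore delete $X$ from the family and the witnesses from their sets. What remains are the rigid pairs, the corners, and the sets $S_{i,\ell}$ and $X_a$. We call the last two kinds the *stage sets* of $a$. A corner, or a stage set of a site other than $a$, meets $X_a$ only within a single $U_{ab}$.

(i) *A stage set of $a$ that contains two points of a tie of $a$ contains that tie and its buffers.*

This is clear for $X_a$, so consider $S_{i,\ell}$. A tie (T1) or (T2) is either contained in $B_i$ or meets $S_{i,\ell}$ only in $c$. Ties (T3) and (T4) with index less than $i$ are contained in $B_i$, and those with index greater than $i$ miss $S_{i,\ell}$. A tie (T4) with index $i$ meets $S_{i,\ell}$ in at most one point, an output of $(a,i,\ell)$. The ties (T3) of $(a,i,\ell)$ lie in $L_{i,\ell}$.

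It remains to consider a tie (T3) of $(a,i,\ell')$ with $\ell'\ne\ell$. It meets $S_{i,\ell}$ only in points of $P_i$. A variable site holds links of only one sign, so its tie has at most one such point. At a clause site, the first tie has at most one point in $P_i$ or is contained in $P_i$, by definition of $P_i$. The second tie has at most one point in $P_i$, because the clause has a true literal.

(ii) *No triangle uses a rigid pair.*

Suppose a triangle uses $\{\beta,u\}$, where $\beta$ is a buffer of a tie $\tau$ of $a$. Let $u'$ be its third point. Corners contain no buffers, and a stage set containing $\beta$ contains $\tau$. The set that contains $\beta,u'$ but not $u$ is therefore a rigid pair, and so $u'\in\tau$.

The third set contains $u,u'\in\tau$ but not $\beta$. It is not a rigid pair, since neither $u$ nor $u'$ is a buffer. By (i), it is not a stage set of $a$. Any other set would place $u$ and $u'$ in the same $U_{ab}$, which is impossible for two points of a tie.

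(iii) *No triangle has its three points in one $U_{ab}$.*

Suppose that $a$ holds the link. In the plane, place $z_i^{ab}$ at $(i,0)$, place $z_j^{ba}$ at $(0,j+\frac12)$, and place $y_{ij}^{ab}$ at $(i,j)$. Apart from $U_{ab}$ and the empty set, the traces of stage sets and corners on $U_{ab}$ are as follows:

- for $a$, the points with first coordinate at most $i$;
- for $b$, the points with second coordinate at most $j$, or at most $j+\frac12$;
- for a corner, the points of $[0,i]\times[0,j+\frac12]$ other than $(i,j)$.

All these traces are down-sets of $U_{ab}$ for the coordinatewise order. For a corner this holds because no other point of $U_{ab}$ in the rectangle dominates $(i,j)$.

The points of a triangle must therefore be pairwise incomparable. Order them so that the first coordinate strictly increases and the second strictly decreases. Every listed trace that contains the first and third points also contains the second. For a corner, note that the second point has first coordinate less than $i$, so it is not the omitted point. This excludes a triangle.

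(iv) *There is no other triangle.*

Let $C_1,C_2,C_3$ and $x_1,x_2,x_3$ form a triangle. Each $C_j$ lies in some $X_a$. If no $X_a$ contained all three points, we would obtain three distinct, pairwise intersecting sets $X_a$. This is impossible because the graph of links is bipartite. So let $X_a$ contain all three points.

The sets $U_{ab}$ are disjoint, so by (iii) at most one pair of these points lies within a set $U_{ab}$. Using (ii), two of the sets, say $C_1$ and $C_2$, must be stage sets of $a$. They are incomparable, so (1) gives $C_1=S_{i,\ell}$ and $C_2=S_{i,\ell'}$, with the same $i$ and with $\ell\ne\ell'$. Consequently
$$x_2\in\widehat L_{i,\ell},\qquad x_1\in\widehat L_{i,\ell'},\qquad x_3\in\widehat B_i\cup\widehat P_i.$$
Each link lies on only one line, so $x_1$ and $x_2$ are not in the same $U_{ab}$. Thus $C_3$ is also a stage set of $a$. It contains $x_1\notin\widehat B_i$, so its label is at least $i$. It then contains $\widehat B_i\cup\widehat P_i$, and hence $x_3$, a contradiction. □

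**Lemma 6.** *If $\varphi$ is satisfiable, then $\mathrm{OPT}_p(n^3d_0)\le\kappa\,n^3m^8K^{1/p}$, where $\kappa$ is an absolute integer constant.*

*Proof:* Let $d_\sigma(x,y)$ be the least label of a member of $\mathcal H^\sigma$ containing $x$ and $y$. By (1), $d_\sigma\le d_0\le d_\sigma+1$.

Suppose that $d_\sigma(x,y)=i<d_0(x,y)$. Then $x,y\in S_{i,\ell}$ for some site and line. If either point belonged to $\widehat B_i$, then by (1) both would belong to some $\widehat B_i\cup\widehat L_{i,\ell'}$, giving $d_0(x,y)\le i$. So both lie in $\bigcup_{\ell'}\widehat L_{i,\ell'}$, a set of size $O(m^3)$. Summing over the sites and over $i$, we find that $d_0$ and $d_\sigma$ differ on $O(m^8K)$ pairs.

By Lemma 5 we may apply Lemma 1 to $\mathcal H^\sigma$. Take $F(C)=n^3f(C)+|C|$, where $f(C)$ is the least label of a member containing $C$. The resulting integer-valued quasi-ultrametric is
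$$\delta(x,y)=n^3d_\sigma(x,y)+|\langle x,y\rangle|.$$
The last term has norm at most $n^3$. Hence $\|n^3d_0-\delta\|_p\le n^3\,O(m^8K)^{1/p}+n^3$. □

*Proof of Theorem 1:* Take $K=m^N$ for a constant integer $N$, and set
$$d=n^3d_0,\qquad q=\kappa\,n^3m^{8+\lceil N/p\rceil}.$$
The construction is polynomial, $d$ is proper, and its values are at most $2K^5n^3\le2n^6$.

If $\varphi$ is satisfiable, Lemma 6 gives $\mathrm{OPT}_p(d)\le q$. Otherwise Lemma 4, rescaled by $n^3$, gives
$$\frac{\mathrm{opt}_p(d)}{q}\ \ge\ \frac{m^{N(1+3/p)-9}}{8\kappa}.$$
We have $m^{2N}\le n=O(m^{2N+8})$, and
$$\lim_{N\to\infty}\frac{N(1+3/p)-9}{2N+8}=\frac12+\frac3{2p}.$$
For $N$ large enough in terms of $\varepsilon$, the ratio therefore exceeds $n^{1/2+3/(2p)-\varepsilon}$. □

### 3.4 The Upper Bound

We first reduce the defect by contracting intervals of values, and then apply Lemma 3. Each step pays for all three ways of repairing a triple, as in the local-ratio method of Bar-Yehuda and Even (1985).

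**Proposition 1.** *Given an integer-valued $d$ and $\eta\in\{0,1\}$, one can compute in polynomial time a dissimilarity $\delta$ such that, for all $p$,*
$$\|d-\delta\|_\infty\le12\,n^{1-1/p}\,\mathrm{opt}_p(d)+n\eta.$$
*It is weak if $\eta=0$, and an integer-valued quasi-ultrametric if $\eta=1$.*

*Proof:* We construct $d^0=d,d^1,\dots,d^n$, and write $\gamma_j=\gamma(d^j)$.

If $\gamma_j>0$, choose a triple whose three excesses for $d^j$ are at least $\gamma_j$. For each point $z$ of the triple, with $x,y$ the other two, choose $t$ attaining the excess of $z$. Let $I_z$ be the interval of length $\gamma_j$ with left end $\operatorname{diam}_{d^j}\{x,y,t\}$. Let $J$ be the union of these three intervals. If $\gamma_j=0$, let $J$ be empty.

Define $\psi_j(s)$ as the length of $[0,s]\setminus J$, and put $d^{j+1}=\psi_j\circ d^j$. Values remain integers and change by at most $3\gamma_j$. By Lemma 2, $\gamma_{j+1}\le\gamma_j$. Applying Lemma 3 to $d^n$ gives $\delta$ with
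$$\|d-\delta\|_\infty\le3\sum_{j<n}\gamma_j+n\gamma_n+n\eta\le4\sum_{j<n}\gamma_j+n\eta.\tag{2}$$

To bound the sum, fix $p$ and a weak $\delta^0$ attaining $\mathrm{opt}_p(d)$. Put $\delta^{j+1}=\psi_j\circ\delta^j$. All $\delta^j$ are weak, by Lemma 2. The error $e_j=|d^j-\delta^j|$ on a pair is the length of the segment between its two values. Step $j$ decreases it by the length of the part of that segment lying in $J$.

Suppose $\gamma_j>0$. One point $z$ of the chosen triple has nonpositive excess for $\delta^j$. With the corresponding $x,y,t$, some pair $\pi$ of $\{x,y,t\}$ satisfies $\delta^j(z,t)\le\delta^j(\pi)$. On the other hand,
$$d^j(\pi)\le\min I_z<\max I_z\le d^j(z,t).$$
So $\pi$ and $zt$ are distinct pairs, and their two segments cover $I_z$. Their errors decrease by at least $\gamma_j$ in total.

Set $\lambda=n^{-1/p}\mathrm{opt}_p(d)$, and let $\Phi_j$ be the sum of $\max\{e_j-\lambda,0\}$ over all pairs. No error increases, so the preceding paragraph gives
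$$\Phi_j-\Phi_{j+1}\ge\gamma_j-2\lambda.$$
If $p=\infty$ or $\lambda=0$, then $\Phi_0=0$. Otherwise $\Phi_0\le\sum e_0^p/\lambda^{p-1}=n\lambda$. Hence $\sum_{j<n}\gamma_j\le3n\lambda$, and (2) completes the proof. □

In the integer problem, the additive term $n$ is too large when the optimum is small. A second procedure handles this case.

**Proposition 2.** *Given an integer-valued $d$ and an integer $1\le s\le n$, one can in polynomial time either conclude that $\mathrm{OPT}_1(d)>s$, or find an integer-valued quasi-ultrametric $\delta$ with $\|d-\delta\|_\infty\le10s$.*

*Proof:* All thresholds in this proof are nonnegative integers. We maintain a finite set $Z$ of discarded thresholds, initially empty. Hulls refer to the family of maximal cliques of the graphs $G_\theta(d)$ with $\theta\notin Z$. A point $z$ lies outside $\langle C\rangle$ exactly when
$$\operatorname{diam}_d(C\cup\{t\})\le\theta<d(z,t)\quad\text{for some }t\in X\text{ and }\theta\notin Z.\tag{3}$$
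Thus hulls and triangles can be found without listing the cliques. Apply the following rules as long as possible.

(R1) If the family has a triangle, discard the thresholds of its three sets (one threshold for each set).

(R2) Otherwise, look for a chain $C_0\subsetneq\dots\subsetneq C_r$ of hulls of pairs with
$$r>\operatorname{diam}_dC_r-\operatorname{diam}_dC_0+6s.$$
If there is one, discard the least $\theta\notin Z$ with $\theta\ge\operatorname{diam}_dC_0$.

Such chains are found by longest-path computations among the at most $n^2$ hulls.

Suppose that $\delta^*$ is an integer-valued quasi-ultrametric with $\|d-\delta^*\|_1\le s$. Call $\theta$ *bad* if $G_\theta(d)\ne G_\theta(\delta^*)$. There are at most $s$ bad thresholds. We show that each application of a rule discards one. For (R1) this follows from Lemma 2.

For (R2), suppose that the discarded $\theta$ is not bad. Choose distinct $x,y\in C_0$ with $d(x,y)=\operatorname{diam}_dC_0$. Then $\delta^*(x,y)\le\theta$. For $1\le i\le r$, choose $z_i\in C_i\setminus C_{i-1}$. By (3) there are $t_i$ and $\theta_i\notin Z$ with
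$$\operatorname{diam}_d(C_{i-1}\cup\{t_i\})\le\theta_i<d(z_i,t_i).$$
The choice of $\theta$ gives $\theta\le\theta_i$. If $i<j$ and $t_i=t_j$, then $\theta_i<d(z_i,t_j)\le\theta_j$. So the couples $(t_i,\theta_i)$ are distinct.

Remove the indices $i$ for which $z_i$ belongs to a pair where $d$ and $\delta^*$ differ. There are at most $2s$ of them. Also remove those with $\delta^*(t_i,x)>\theta_i$. There are at most $s$ of these, since $d(t_i,x)\le\theta_i$ and the couples are distinct. Do the same for $y$. At least $r-4s$ indices remain.

Starting with $Y=\{x,y\}$, add the remaining points $z_i$ in order. Just before $z_i$ is added,
$$\operatorname{diam}_{\delta^*}(Y\cup\{t_i\})\le\theta_i<\delta^*(z_i,t_i).$$
Apply $(P_2)$ to a $\delta^*$-longest pair of $Y$, with $u=z_i$ and $v=t_i$. It shows that adding $z_i$ strictly increases $\operatorname{diam}_{\delta^*}Y$. Since values are integers,
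$$\operatorname{diam}_dC_r+s\ \ge\ \operatorname{diam}_{\delta^*}C_r\ \ge\ \delta^*(x,y)+r-4s\ \ge\ \operatorname{diam}_dC_0+r-5s.$$
This contradicts the condition in (R2).

If a rule still applies after $s$ steps, we may therefore conclude that $\mathrm{OPT}_1(d)>s$. Otherwise we end with a weak hierarchy and with $|Z|\le3s$. One of the thresholds $d(x,y),\dots,d(x,y)+3s$ is retained, so
$$d(x,y)\le\operatorname{diam}_d\langle x,y\rangle\le d(x,y)+3s.$$
Let $F(C)$ be the maximum of $1+\operatorname{diam}_dC_0+r$ over chains $C_0\subsetneq\dots\subsetneq C_r=C$ of hulls of pairs, with $r\ge0$. This function is positive and strictly increasing. Since (R2) does not apply,
$$\operatorname{diam}_dC<F(C)\le\operatorname{diam}_dC+6s+1.$$
Lemma 1 gives a quasi-ultrametric with error at most $9s+1\le10s$. □

*Proof of Theorem 2:* We use $\|\cdot\|_p\le n^{2/p}\|\cdot\|_\infty$. Proposition 1 with $\eta=0$ provides $\delta'$.

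For $\delta$, return $d$ if it is already a quasi-ultrametric. Otherwise $\mathrm{OPT}_p(d)\ge1$. Run Proposition 1 with $\eta=1$ and Proposition 2 with $s=1,\dots,n$, and keep the output with least $L_\infty$ error. It suffices to show that this error is at most $13n^{1-1/p}\mathrm{OPT}_p(d)$.

If $\mathrm{OPT}_p(d)\ge n^{1/p}$, this follows from Proposition 1. This case includes $p=\infty$. Otherwise an optimal fit $\delta^*$ satisfies
$$s:=\|d-\delta^*\|_1\le\|d-\delta^*\|_p^p<n.$$
It differs from $d$ on fewer than $n$ pairs, so Hölder's inequality gives $s\le n^{1-1/p}\mathrm{OPT}_p(d)$. Proposition 2 then gives the required bound. □

## 4. Related Problems

### 4.1 The Case of $k$-weak Hierarchies

The dissimilarities satisfying $(P_k)$ are the distance model of $k$-weak hierarchies (Bertrand and Janowitz 1999). For $k=2$, membership in the closure of this model is tested in polynomial time by computing $\gamma$. For $k\ge3$ even this test is NP-hard, and Theorem 2 has no analogue unless P = NP.

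**Theorem 3.** *Fix $k\ge3$. From a 3-SAT formula $\varphi$ one can construct in polynomial time a dissimilarity $d_1$ with values in $\{1,\dots,6\}$ off the diagonal, such that for every integer $\Lambda\ge2$:*

(i) *if $\varphi$ is satisfiable, some proper integer-valued $\delta$ satisfying $(P_k)$ has $\|\Lambda d_1-\delta\|_\infty\le1$;*

(ii) *otherwise, every real dissimilarity $\delta$ satisfying $(P_k)$, proper or not, has $\|\Lambda d_1-\delta\|_\infty\ge\Lambda/2$.*

*Proof:* We join variable and clause gadgets by chains of connectors glued along pairs. This layout follows the sandwich reduction of Bliznets et al. (2016). Here the gadgets enforce strict and nonstrict comparisons between values that are tied in $d_1$. We call the value of $d_1$ on a pair its *level*.

The gadget of a variable $\xi$ has five points $s,x,x',w,t$:

- the pairs $e_\xi=sx$, $e_{\neg\xi}=sx'$, and $b_\xi=xx'$ have level 4;
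- the pairs $ws,wx,wx'$ have level 2;
- the pairs $tx,tx',tw$ have level 5.

The gadget of a clause consists of a set $Q=\{x_1,x_2,x_3,o\}$ and points $t_1,t_2,t_3$:

- pairs within $Q$ have level 2;
- the pairs $t_ix_j$ with $i\ne j$ have level 3;
- the pairs $t_ix_i$ and $t_io$ have level 4.

These gadgets are disjoint. A *connector* between two disjoint pairs of level 4 consists of their four points and one new point. Its other eight pairs have level 2. To *wire* $e$ to $e''$, create a pair $e'$ of two new points, of level 4, and place connectors between $e$ and $e'$ and between $e'$ and $e''$. If the $i$-th literal of a clause is $\mu$, with variable $\xi$, wire $t_ix_i$ to $e_\mu$ and wire $t_io$ to $b_\xi$.

All remaining pairs have level 6. Call the set constructed so far $X'$. Finally, add a set $W$ of $k-3$ points, and give level 1 to every pair that meets $W$.

Counting connectors as gadgets, two gadgets share at most two points. Moreover, every subset of $X'$ with no pair of level 6 lies in one gadget. Indeed, if it contains a point created for a wire, it lies in the union of the two connectors of that wire. Outside their common pair these connectors are at level 6 from each other, so the subset lies in one of them. If it contains no such point, it lies in a single variable or clause gadget.

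(i) Fix a satisfying assignment, and obtain $\delta$ from $\Lambda d_1$ as follows. For each false literal $\mu$, add 1 to $e_\mu$ and to the other pairs of level 4 on its wires. In each clause, choose a true literal, with index $j$, and add 1 to the pair $\{x_1,x_2,x_3\}\setminus\{x_j\}$.

Suppose that $(A,u,v)$ violates $(P_3)$ within $X'$. Since $uv$ is the unique longest pair, neither $A\cup\{u\}$ nor $A\cup\{v\}$ has a pair of level 6. These two sets lie in gadgets sharing three points, hence in the same gadget. We check each kind.

- A connector has two longest pairs, so it contains no violation.
- In a variable gadget, $\{u,v\}=\{s,t\}$ and $\operatorname{diam}_\delta A=4\Lambda$. Both $s$ and $t$ are farther than $4\Lambda$ from some point of $A$, so the premise of $(P_3)$ fails.
- In a clause gadget, first suppose that the five points include at least two of the $t_i$. They then include exactly two, namely $u$ and $v$. Thus $A\subset Q$ and $\operatorname{diam}_\delta A\le2\Lambda+1<3\Lambda$, and the premise fails.
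- Otherwise the five points are $Q\cup\{t_i\}$. The longest pair is unique only if the $i$-th literal is false, and then $\{u,v\}=\{t_i,x_i\}$. The increased pair of $Q$ contains $x_i$, so $\operatorname{diam}_\delta A=2\Lambda$. Both $x_i$ and $t_i$ are farther than this from some point of $A$, and again the premise fails.

Thus $(P_3)$ holds on $X'$. In a violation $(A,u,v)$ of $(P_k)$ on $X'\cup W$, the unique longest pair $uv$ would avoid $W$. The set $A\setminus W$ has at least three points and has the same diameter as $A$. Three of its points, chosen to include a longest pair, would give a violation of $(P_3)$ on $X'$. Hence $\delta$ satisfies $(P_k)$.

(ii) Suppose that $\delta$ satisfies $(P_k)$ and $\|\Lambda d_1-\delta\|_\infty<\Lambda/2$. Pairs of lower level then have strictly smaller $\delta$-values. Applying $(P_k)$ to the sets $A\cup W$, with $A\subset X'$ and $|A|=3$, shows that $(P_3)$ holds on $X'$.

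In a connector between $e$ and $e'$, let $A$ consist of $e$ and the new point, and let $uv=e'$. This gives $\delta(e')\le\delta(e)$. By symmetry equality holds, so wired pairs have equal values.

In a variable gadget we have
$$\max\{\delta(e_\xi),\delta(e_{\neg\xi})\}>\delta(b_\xi),\tag{4}$$
since otherwise $A=\{x,x',w\}$, $u=s$, $v=t$ would violate $(P_3)$.

In a clause gadget, choose a longest pair of $Q$ and a point $x_i$ outside it. Taking $A=Q\setminus\{x_i\}$, $u=x_i$, $v=t_i$ gives $\delta(t_i,x_i)\le\delta(t_i,o)$. By the wiring, every clause therefore contains a literal $\mu$, with variable $\xi$, such that $\delta(e_\mu)\le\delta(b_\xi)$. By (4), two opposite literals cannot both have this property. Making all such literals true satisfies $\varphi$. □

**Corollary 2.** *Fix $k\ge3$, $1\le p\le\infty$, and an integer $c\ge1$. It is NP-hard to approximate within $2^{n^c}$ the best $L_p$ fit by a dissimilarity satisfying $(P_k)$, whether or not the fit must be proper or integer-valued. It is also NP-hard to decide whether a dissimilarity is a limit of dissimilarities satisfying $(P_k)$.*

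*Proof:* For the input $\Lambda d_1$, the optimum is at most $n^2$ in case (i), and the infimum is at least $\Lambda/2$ in case (ii). Take $\Lambda=4n^22^{n^c}$, which has polynomially many binary digits. For the second assertion, divide by $\Lambda$ and let $\Lambda$ tend to infinity. This shows that $d_1$ is such a limit exactly when $\varphi$ is satisfiable. □

### 4.2 Some Open Questions

For quasi-ultrametrics, our two bounds have the same exponent only when $p=1$. For $p>1$, and assuming P ≠ NP, the best exponent lies between $\frac12+\frac3{2p}$ and $1+\frac1p$. We have not determined it.

Theorem 1 uses a number of distinct values that grows with $n$. It therefore gives no bound for dissimilarities with values in $\{0,1,2\}$.
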